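\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\var}{\operatorname{var}}

\title{Reduction-based Algebraic Multigrid with Linear Expected Work\\
and Uniform Mean-Square Convergence\\
for Diagonally Dominant Triangular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduction-based algebraic multigrid (AMG) is a successful parallel substitute for forward substitution in upwind transport. Its convergence theory, however, rests on hypotheses about the transfer operators that are not known to hold at bounded complexity. Here, a randomized reduction method is developed that needs no such hypothesis. For a triangular matrix $A$ of order $n$, the setup and each V-cycle take expected work $O(\nnz(A))$ and, with high probability, have $O(\log n)$ levels and parallel depth $O(\log^2 n)$. For a right-hand side independent of the setup, every cycle with the same hierarchy at least halves the expected squared error in a family of energy seminorms.

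If $A$ is weakly diagonally dominant by rows or by columns, this yields pointwise bounds with absolute constants. In particular, for a dominant M-matrix with unit diagonal and a nonnegative right-hand side, the root-mean-square error in every unknown is at most $\varepsilon\|x\|_\infty$ after $\lceil 1+2\log_2(1/\varepsilon)\rceil$ cycles. For dominant matrices, $O(\log(n/\varepsilon))$ cycles also reduce the $\ell^2$-norms of error and residual by a factor $\varepsilon$ for all right-hand sides at once, with high probability. The worst-case convergence factor of the method is determined exactly. The results cover first-order upwind schemes on any mesh, in any dimension, for any flow with an acyclic upwind graph. No uniform iteration count is claimed for high-order schemes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large simulations ask two things of a linear solver. Its work should be proportional to the size of the problem, and that work should be arranged in a small number of parallel steps. For a sparse triangular matrix, either goal is easy to meet alone. Forward substitution reads each nonzero once, but it takes as many steps as the longest path in the graph of the matrix. An explicit inverse is applied in one step, but it is generally dense. Triangular systems arise from upwind discretizations of transport, from time stepping, and from incomplete factorizations, and in each setting one would like to meet both goals together.

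Manteuffel, M\"unzenmaier, Ruge, and Southworth \cite{nair} proposed that triangular structure makes this possible by multilevel reduction. Their approximate ideal restriction (AIR) and its descendants \cite{lair,gpu,ilu} support the proposal with extensive experiments. The theory has lagged behind. Known bounds \cite{nair,norm,nabben} assume approximation or compatibility properties of the transfer operators, and they leave the density of the coarse operators uncontrolled. The two issues are in conflict. Exact reduction fills in, while the errors committed by dropping fill can accumulate along characteristics whose length grows as the mesh is refined.

This paper proves the proposal for weakly diagonally dominant triangular matrices, by a randomized method and with error measured in mean square. Instead of dropping entries of the ideal operators, the method samples them. A point on level $\ell$ keeps $k_\ell$ randomly chosen paths through the graph of the matrix, where $k_\ell$ does not depend on the matrix or its size. The key observation is that, for a triangular matrix, the sampling errors form a martingale in the direction of the flow. Their variances can then be summed over all points and all levels without loss. The resulting convergence factor, for the expected squared error, is
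\begin{equation}\label{eq:eta}
\eta:=1-\prod_{\ell\ge1}\frac{k_\ell-1}{k_\ell+1}.
\end{equation}
The choice $k_\ell=2(\ell+1)^2-1$ gives $\eta=1/2$ at linear expected cost. To our knowledge, this is the first solver for this class of matrices that combines polylogarithmic depth with work linear in the number of nonzeros for each digit of accuracy, setup included. It uses no geometry, no strength-of-connection parameter, and no knowledge of the ordering in which the matrix is triangular.

Section~\ref{sec:background} constructs the method, called sampled AIR ($s$AIR), and compares it with earlier work. Section~\ref{sec:analysis} proves multilevel convergence in energy seminorms. Section~\ref{sec:dominant} derives pointwise and $\ell^2$ bounds for dominant matrices and shows that \eqref{eq:eta} is sharp. Cost is analyzed in Section~\ref{sec:alg}, and Section~\ref{sec:models} applies the results to model problems.

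\section{Reduction by sampling}\label{sec:background}

\subsection{Triangular matrices and paths}

Throughout, $A=I-L$, where $L$ is strictly block lower triangular, with $n$ block rows and real blocks of a fixed size $\beta$. Any nonsingular block-triangular matrix takes this form after reordering and scaling by its block diagonal. We write $|v_i|$ for the Euclidean norm of a block of a vector and $|L_{ij}|$ for the spectral norm of a block of $L$. The vector $|v|$ and the $n\times n$ matrix $|L|$ collect these numbers, and $\|v\|_\infty:=\max_i|v_i|$. Let $s_i:=\sum_j|L_{ij}|$. The matrix $A$ is \emph{row dominant} if every $s_i\le1$, and \emph{column dominant} if every column sum of $|L|$ is at most one. Equality is allowed, as it must be for transport without absorption.

Add a boundary point $0$, at which all vectors vanish. If $L_{ij}\ne0$, set
\[
p_{ij}:=|L_{ij}|/s_i,\qquad U_{ij}:=L_{ij}/p_{ij}.
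\]
If $s_i=0$, set $p_{i0}:=1$ and $U_{i0}:=0$. All other $p_{ij}$ and $U_{ij}$ are zero. The $p_{ij}$ define a random walk that moves upstream, and $Ax=r$ reads $x_i=r_i+\sum_jp_{ij}U_{ij}x_j$.

A \emph{path} is a sequence $\gamma=(i_0,\dots,i_t)$, $t\ge1$, each of whose steps has positive probability. Thus $i_0>\dots>i_t$. Its endpoint is $\partial\gamma:=i_t$, and we put
\[
p(\gamma):=p_{i_0i_1}\cdots p_{i_{t-1}i_t},\qquad
U_\gamma:=U_{i_0i_1}\cdots U_{i_{t-1}i_t},\qquad
r_\gamma:=r_{i_0}+\sum_{s=1}^{t-1}U_{(i_0,\dots,i_s)}\,r_{i_s}.
\]
If $\gamma'$ starts at $\partial\gamma$, the concatenation satisfies
\begin{equation}\label{eq:concat}
U_{\gamma\gamma'}=U_\gamma U_{\gamma'},\qquad r_{\gamma\gamma'}=r_\gamma+U_\gamma r_{\gamma'}.
\end{equation}
Given a splitting into C-points and F-points, repeated substitution of the F-point equations gives
\begin{equation}\label{eq:ideal}
x_i=\sum_\gamma p(\gamma)\bigl(r_\gamma+U_\gamma x_{\partial\gamma}\bigr).
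\end{equation}
The sum is over paths that leave $i$ and stop on first reaching a C-point or $0$. At a C-point, \eqref{eq:ideal} is the Schur complement equation with the ideally restricted right-hand side. At an F-point, it is ideal interpolation together with an exact F-solve. The method below replaces this sum by an average over a few paths.

\subsection{The sampled hierarchy}\label{sec:hierarchy}

Fix integers $k_\ell\ge2$ for $\ell\ge1$. Each point $i\ge1$ draws a \emph{height} $h_i\in\{0,1,\dots\}$ with $\Prob(h_i\ge\ell)=2^{-\ell}$, and $h_0:=\infty$. The grid on level $\ell$ is $C_\ell:=\{i\ge1:h_i\ge\ell\}$. For each $\ell\ge1$ and $1\le a\le k_\ell$, the point $i$ also draws two \emph{indices}, $\phi^\ell_{ia}$ and $\psi^\ell_{ia}$. The index $\phi^1_{ia}$ equals $j$ with probability $p_{ij}$, and $\phi^\ell_{ia}$ is uniform on $\{1,\dots,k_{\ell-1}\}$ for $\ell\ge2$. The index $\psi^\ell_{ia}$ is uniform on $\{1,\dots,k_\ell\}$. All draws are independent.

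Paths $\gamma^\ell_{ia}$ starting at $i$ are defined by induction on $i$ and, for each $i$, on $\ell$. Write $\phi=\phi^\ell_{ia}$ and $\psi=\psi^\ell_{ia}$. The \emph{first leg} is $\lambda:=(i,\phi)$ if $\ell=1$ and $\lambda:=\gamma^{\ell-1}_{i\phi}$ if $\ell\ge2$. With $j:=\partial\lambda$, set
\begin{equation}\label{eq:paths}
\gamma^\ell_{ia}:=
\begin{cases}
\lambda, & h_j\ge\ell,\\
\lambda\,\gamma^\ell_{j\psi}, & h_j=\ell-1.
\end{cases}
\end{equation}
By induction, $\gamma^\ell_{ia}$ stops at its first point after $i$ of height at least $\ell$, so the two cases are exhaustive. Note that $\gamma^\ell_{ia}$ does not depend on $h_i$. The algorithm forms only the paths with $i\in C_{\ell-1}$, and these refer only to one another. The remaining paths are a convenience for the analysis.

The V-cycle is the linear map $r\mapsto u=Br$ given by
\begin{equation}\label{eq:cycle}
u_i=\frac1{k_\ell}\sum_{a=1}^{k_\ell}\Bigl(r_{\gamma^\ell_{ia}}+U_{\gamma^\ell_{ia}}\,u_{\partial\gamma^\ell_{ia}}\Bigr),\qquad \ell=h_i+1.
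\end{equation}
Every endpoint in \eqref{eq:cycle} is higher than $i$, so all points of one height can be treated at once. The system $Ax=b$ is solved by the damped iteration
\begin{equation}\label{eq:iteration}
x^{(m+1)}=x^{(m)}+(1-\eta)\,B\bigl(b-Ax^{(m)}\bigr),
\end{equation}
with $\eta$ from \eqref{eq:eta}. The hierarchy is drawn once and is then kept fixed. We write $e^{(m)}:=x-x^{(m)}$ and $r^{(m)}:=Ae^{(m)}$.

Two features of this construction are essential to the analysis. First, the restricted residual is stored for each path rather than for each point. Second, a path that meets an F-point $j$ in \eqref{eq:paths} continues along one of the same paths that define $u_j$ in \eqref{eq:cycle}.

\subsection{Relation to existing methods}

The closest work in the multigrid literature is \cite{nair}. It proves two-grid convergence under a weak approximation property with respect to $A^*A$, and it observes that error propagation is nilpotent in the triangular case. Multilevel bounds are given in \cite{norm} for W-cycles, under approximation and stability assumptions, and in \cite{nabben} for V-cycles whose coarse-grid corrections are orthogonal in a suitable inner product. None of these results bounds complexity. Level scheduling \cite{anderson} and partitioned inverses \cite{alvarado} are exact, but the number of parallel steps they need depends on the graph.

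The strongest unconditional results come from solvers for directed Laplacians, which do not require triangular structure. A matrix dominant by rows or by columns is first rescaled, through a sequence of auxiliary solves, to one that is dominant in both senses \cite{ckppsv}. The rescaled system is then solved in almost linear \cite{ckpprsv} or nearly linear \cite{ckkpprs,pengsong,jsstz} time by sparsification. Sparsifiers of linear size are now known to exist, and sparsifiers with $O(n\log n)$ edges can be found in nearly linear time \cite{pszz}. The running times of these solvers exceed linear by at least a logarithmic factor. For triangular matrices, $s$AIR removes the rescaling and the logarithmic factors, and it converges in the norm used in that literature (Corollary~\ref{cor:sym}). The price is that its uniform bounds hold in mean square for each right-hand side, rather than in operator norm.

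Several ingredients are borrowed. Estimating \eqref{eq:ideal} by random walks goes back to von Neumann and Ulam \cite{forsythe}, and applying such estimates to successive residuals is Halton's sequential Monte Carlo \cite{halton}. Qian and Sapatnekar \cite{qian} build preconditioners from walks that stop at previously treated points, much as in \eqref{eq:cycle}. Unbiased sampling of Schur complements, analyzed by matrix concentration, appears in \cite{ks,ckkpprs,durfee,sachdevazhao}, and short walks are joined in parallel in \cite{lacki}. Tolerances that tighten polynomially with the level are used in \cite{klpss}, and convergence in expectation is used to save a logarithm in \cite{ckmpprx}. The telescoping of variances along a Markov chain is familiar from \cite{azar}. The random heights are those of a skip list \cite{pugh}, and for a bidiagonal matrix the method becomes a form of randomized list contraction \cite{millerreif}. What is new here is the recursion \eqref{eq:paths} and the proof that samples may be reused across paths, levels, and iterations while the convergence factor remains \eqref{eq:eta}.

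\section{Convergence of sampled reduction}\label{sec:analysis}

No diagonal dominance is assumed in this section.

\subsection{Framework}

Define the nonnegative $n\times n$ matrix $Q$ by $Q_{ij}:=p_{ij}|U_{ij}|^2=s_i|L_{ij}|$.

\begin{definition}[Admissible weights]
A nonnegative vector $\mu\in\mathbb{R}^n$ is \emph{admissible} if $\alpha:=\mu-Q^T\mu\ge0$. The associated \emph{energy} of a vector $v$ is
\[
\|v\|_\mu^2:=\sum_i\mu_i\bigl(|v_i|^2-|(Lv)_i|^2\bigr).
\]
\end{definition}

The variance of one step of the walk from $i$ is
\[
\sum_jp_{ij}|U_{ij}v_j-(Lv)_i|^2\le\sum_jQ_{ij}|v_j|^2-|(Lv)_i|^2 .
\]
Multiplying by $\mu_i$ and summing gives
\begin{equation}\label{eq:energy}
\sum_i\mu_i\sum_jp_{ij}\bigl|U_{ij}v_j-(Lv)_i\bigr|^2+\sum_j\alpha_j|v_j|^2\le\|v\|_\mu^2 .
\end{equation}
Hence $\|\cdot\|_\mu^2$ is a positive semidefinite quadratic form, and $\|\cdot\|_\mu$ is a norm when $\alpha>0$. The weights serve only the analysis. The algorithm does not use them, and the bounds below hold for every admissible choice.

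Let $\F_i$ be the $\sigma$-field generated by the heights and indices drawn at the points $1,\dots,i$, with $\F_0$ trivial.

\begin{definition}[Causal vectors and noise]
A square-integrable random vector $v$ is \emph{causal} if $v_i$ is $\F_i$-measurable for every $i$. A causal vector $\xi$ is a \emph{noise} if $\E[\xi_i\mid\F_{i-1}]=0$ for every $i$.
\end{definition}

The matrices $A$ and $A^{-1}$ map causal vectors to causal vectors. So does $B$: the height and paths of $i$ are $\F_i$-measurable, and, because there are finitely many possible paths, induction in \eqref{eq:cycle} bounds the entries of $B$ by a constant depending only on $A$.

Suppose $\xi$ is a noise and $y=A^{-1}\xi$. Then $y_i=(Ly)_i+\xi_i$, and $(Ly)_i$ is $\F_{i-1}$-measurable. The two terms are therefore orthogonal in expectation, which gives
\begin{equation}\label{eq:isometry}
\E\|A^{-1}\xi\|_\mu^2=\sum_i\mu_i\,\E|\xi_i|^2 .
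\end{equation}
Thus, the energy of the error caused by a noise equals the weighted variance of the noise, however long the characteristics are.

We also need to know how heavily the sampled paths load a given point. For $i,j\ge1$, set $K^0_{ij}:=Q_{ij}$ and
\[
K^\ell_{ij}:=\frac1{k_\ell}\sum_{a=1}^{k_\ell}\bigl|U_{\gamma^\ell_{ia}}\bigr|^2\,\one\{\partial\gamma^\ell_{ia}=j\},\qquad\ell\ge1.
\]

\begin{lemma}[Distribution of a path]\label{lem:law}
Let $\pi=(i_0,\dots,i_t)$ be a path from $i$ to $j$, and let $\ell\ge1$. Then
\begin{equation}\label{eq:law}
\Prob\bigl(\gamma^\ell_{ia}=\pi\mid\F_j,h_1,\dots,h_n\bigr)
=p(\pi)\,\one\{h_{i_1},\dots,h_{i_{t-1}}<\ell\le h_j\}.
\end{equation}
Moreover, for admissible $\mu$, $j\ge1$, and $\ell\ge0$,
\begin{equation}\label{eq:load}
\sum_i\mu_i\,\E\bigl[K^\ell_{ij}\mid\F_j\bigr]\le2^\ell\mu_j .
\end{equation}
\end{lemma}

\begin{proof}
Fix the heights. If the indicator in \eqref{eq:law} is zero, the event is impossible, so suppose it is one. We claim that the event is determined by the indices of levels at most $\ell$ drawn at $i_0,\dots,i_{t-1}$, and that it has probability $p(\pi)$. Because these points all exceed $j$, the claim implies \eqref{eq:law}.

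Use induction on $\ell$ and then on $t$. Let $i_s$ be the first point after $i_0$ with height at least $\ell-1$. The event requires that the first leg be $(i_0,\dots,i_s)$. This requirement is determined by $\phi^\ell_{ia}$ and the indices of levels below $\ell$ at $i_0,\dots,i_{s-1}$. It has probability $p(i_0,\dots,i_s)$, by definition if $\ell=1$ and by induction otherwise. If $s=t$, nothing more is required. If $s<t$, the event also requires $\gamma^\ell_{i_s\psi}=(i_s,\dots,i_t)$, where $\psi=\psi^\ell_{ia}$. By induction on $t$, this is determined by $\psi^\ell_{ia}$ and indices of levels at most $\ell$ at $i_s,\dots,i_{t-1}$, and it has probability $p(i_s,\dots,i_t)$. The two requirements involve disjoint sets of independent draws, and the claim follows.

For $\ell=0$, \eqref{eq:load} is the definition of admissibility. For $\ell\ge1$, average \eqref{eq:law} over the heights of the interior points, which are independent of $\F_j$, and use $p(\pi)|U_\pi|^2\le Q_{i_0i_1}\cdots Q_{i_{t-1}i_t}$. This gives
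\begin{equation}\label{eq:loadone}
\E\bigl[K^\ell_{ij}\mid\F_j\bigr]\le\one\{h_j\ge\ell\}\sum_{t\ge1}(1-2^{-\ell})^{t-1}(Q^t)_{ij}.
\end{equation}
Admissibility gives $\sum_i\mu_i(Q^t)_{ij}\le\mu_j$ for every $t$, and the geometric series sums to $2^\ell$.
\end{proof}

\subsection{Multilevel convergence}\label{sec:multilevel}

Fix an admissible $\mu$ and a causal vector $r$, and let $u=Br$. The goal is to bound the defect $\xi:=Au-r$. For a path $\gamma$ starting at $i$, put
\[
w(\gamma):=r_\gamma+U_\gamma u_{\partial\gamma}-r_i .
\]
For fixed $\gamma$, this involves only entries of $r$ and $u$ at points below $i$, so it is $\F_{i-1}$-measurable. Define means and variances on each level by
\begin{align*}
\bar w^0_i&:=(Lu)_i,&
\tau^0_i&:=\sum_jp_{ij}\bigl|U_{ij}u_j-\bar w^0_i\bigr|^2,\\
\bar w^\ell_i&:=\frac1{k_\ell}\sum_aw(\gamma^\ell_{ia}),&
\tau^\ell_i&:=\frac1{k_\ell}\sum_a\bigl|w(\gamma^\ell_{ia})-\bar w^\ell_i\bigr|^2,\qquad\ell\ge1.
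\end{align*}
These quantities are determined by $\F_{i-1}$ and the indices at $i$. In particular, they are independent of $h_i$. The $\tau^\ell_i$ are integrable because $r$ and $u$ are square integrable. In this notation, \eqref{eq:cycle} says that $u_i-r_i=\bar w_i^{h_i+1}$, and therefore
\begin{equation}\label{eq:defect}
\xi_i=\sum_{\ell=1}^{h_i+1}d^\ell_i,\qquad d^\ell_i:=\bar w^\ell_i-\bar w^{\ell-1}_i .
\end{equation}

Consider a path in \eqref{eq:paths}, with first leg $\lambda$ ending at $j$. By \eqref{eq:concat}, $w(\lambda\gamma')=w(\lambda)+U_\lambda(w(\gamma')+r_j-u_j)$ for any $\gamma'$ starting at $j$. When $h_j=\ell-1$, we have $u_j-r_j=\bar w^\ell_j$. Hence
\begin{equation}\label{eq:split}
w(\gamma^\ell_{ia})=w(\lambda)+\one\{h_j=\ell-1\}\,U_\lambda\bigl(w(\gamma^\ell_{j\psi})-\bar w^\ell_j\bigr).
\end{equation}

Let $\mathcal G$ be generated by $\F_{i-1}$ and the indices at $i$ of levels below $\ell$. Given $\mathcal G$, the $k_\ell$ values \eqref{eq:split} are independent and identically distributed, because each depends only on its own pair $(\phi,\psi)$. The first term has conditional mean $\bar w^{\ell-1}_i$ and conditional variance $\tau^{\ell-1}_i$. For each $\phi$, the second term has mean zero over $\psi$, so it is orthogonal to the first. The values \eqref{eq:split} thus have conditional mean $\bar w^{\ell-1}_i$ and a conditional variance $\sigma^\ell_i$ that satisfies
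\begin{equation}\label{eq:sigma}
\sigma^\ell_i\le\tau^{\ell-1}_i+\sum_{j\ge1}K^{\ell-1}_{ij}\,\one\{h_j=\ell-1\}\,\tau^\ell_j .
\end{equation}
The formulas for a sample mean and a sample variance give
\begin{equation}\label{eq:sample}
\E[d^\ell_i\mid\mathcal G]=0,\qquad
\E\bigl[|d^\ell_i|^2\mid\mathcal G\bigr]=\frac{\sigma^\ell_i}{k_\ell},\qquad
\E[\tau^\ell_i\mid\mathcal G]=\frac{k_\ell-1}{k_\ell}\,\sigma^\ell_i .
\end{equation}
Consequently, $d^1_i,d^2_i,\dots$ are martingale differences, also after conditioning on $h_i$. By \eqref{eq:defect}, $\xi$ is a noise, and $\E|\xi_i|^2=\sum_{\ell\ge1}2^{1-\ell}\,\E|d^\ell_i|^2$. Introduce the total variance on level $\ell$,
\[
V_\ell:=2^{-\ell}\sum_i\mu_i\,\E\tau^\ell_i,\qquad\ell\ge0 .
\]
By \eqref{eq:sample}, $\E|d^\ell_i|^2=\E\tau^\ell_i/(k_\ell-1)$, so
\begin{equation}\label{eq:noisesum}
\sum_i\mu_i\,\E|\xi_i|^2=\sum_{\ell\ge1}\frac{2V_\ell}{k_\ell-1}.
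\end{equation}

It remains to compare consecutive levels. The factor $\one\{h_j=\ell-1\}\tau^\ell_j$ in \eqref{eq:sigma} is $\F_j$-measurable. Its expectation is $2^{-\ell}\,\E\tau^\ell_j$, because $\tau^\ell_j$ is independent of $h_j$. Multiply \eqref{eq:sigma} by $\mu_i$, sum over $i$, take expectations, and apply \eqref{eq:load} and \eqref{eq:sample}:
\[
\frac{k_\ell}{k_\ell-1}\,2^\ell V_\ell
\le2^{\ell-1}V_{\ell-1}+\sum_j2^{\ell-1}\mu_j\,2^{-\ell}\,\E\tau^\ell_j
=2^{\ell-1}(V_{\ell-1}+V_\ell).
\]
Rearranging,
\begin{equation}\label{eq:levels}
V_\ell\le\frac{k_\ell-1}{k_\ell+1}\,V_{\ell-1}.
\end{equation}
Let $\theta_0:=1$ and $\theta_\ell:=\theta_{\ell-1}(k_\ell-1)/(k_\ell+1)$. Then $V_\ell\le\theta_\ell V_0$ and $2\theta_\ell/(k_\ell-1)=\theta_{\ell-1}-\theta_\ell$. The resulting bound on \eqref{eq:noisesum} telescopes to
\begin{equation}\label{eq:total}
\sum_i\mu_i\,\E|\xi_i|^2\le\eta V_0 .
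\end{equation}
The following lemma records what this means for the error.

\begin{lemma}[One cycle]\label{lem:cycle}
Let $k_\ell\ge2$ for all $\ell$, let $\mu$ be admissible, and let $e$ be causal. Set $u:=BAe$. Then $A(u-e)$ is a noise, and
\[
\E\|u-e\|_\mu^2\le\eta\,\E\|u\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
Take $r=Ae$ above, so that $\xi=A(u-e)$. By \eqref{eq:isometry} and \eqref{eq:total}, the left side is at most $\eta V_0$. By \eqref{eq:energy}, $V_0\le\E\|u\|_\mu^2$.
\end{proof}

Note that $\eta<1$ exactly when $\sum_\ell1/k_\ell<\infty$. In that case, the damping in \eqref{eq:iteration} turns Lemma~\ref{lem:cycle} into a contraction.

\begin{theorem}[V-cycle convergence]\label{thm:main}
Let $A=I-L$ be block lower triangular, let $k_\ell\ge2$ with $\sum_\ell1/k_\ell<\infty$, and let $b$ and $x^{(0)}$ be fixed before the hierarchy is drawn. Then, for every admissible $\mu$ and every $m\ge0$, the iteration \eqref{eq:iteration} satisfies
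\begin{equation}\label{eq:main}
\E\|e^{(m+1)}\|_\mu^2\le\eta\,\E\|e^{(m)}\|_\mu^2 .
\end{equation}
Furthermore, $r^{(m)}=\eta^mr^{(0)}+\zeta^{(m)}$, where $\zeta^{(m)}$ is a noise with
\begin{equation}\label{eq:residual}
\sum_i\mu_i\,\E|\zeta^{(m)}_i|^2\le(\eta^m-\eta^{2m})\,\|e^{(0)}\|_\mu^2 .
\end{equation}
\end{theorem}

\begin{proof}
Every $e^{(m)}$ is causal, by induction. Put $u:=BAe^{(m)}$ and $y:=u-e^{(m)}$. Then $e^{(m)}=u-y$ and $e^{(m+1)}=\eta u-y$. Any quadratic form satisfies
\begin{equation}\label{eq:identity}
\|\eta u-y\|^2-\eta\|u-y\|^2=(1-\eta)\bigl(\|y\|^2-\eta\|u\|^2\bigr),
\end{equation}
so \eqref{eq:main} follows from Lemma~\ref{lem:cycle}.

Next, $r^{(m+1)}=\eta r^{(m)}-(1-\eta)Ay$, and $Ay$ is a noise. By induction, $\zeta^{(m)}$ is a noise. Now $e^{(m)}=\eta^me^{(0)}+A^{-1}\zeta^{(m)}$, where the first term is nonrandom and the second has mean zero. By \eqref{eq:isometry},
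\[
\E\|e^{(m)}\|_\mu^2=\eta^{2m}\|e^{(0)}\|_\mu^2+\sum_i\mu_i\,\E|\zeta^{(m)}_i|^2 .
\]
The left side is at most $\eta^m\|e^{(0)}\|_\mu^2$ by \eqref{eq:main}, which proves \eqref{eq:residual}.
\end{proof}

\begin{remark}[Reuse of the hierarchy]
After the first cycle, the error depends on the samples that are about to act on it. Triangular structure makes this harmless. The fluctuations of the samples drawn at $i$ act only on values upstream of $i$, and those values never depend on the draws at $i$.
\end{remark}

\begin{remark}[General triangular matrices]\label{rem:general}
The weights $\mu=(I-Q^T)^{-1}\one$ are always admissible, and then $\|v\|_2\le\|v\|_\mu$ by \eqref{eq:energy}. Without dominance, however, these weights can grow exponentially along the flow. Theorem~\ref{thm:main} then gives no useful iteration count in the $\ell^2$-norm.
\end{remark}

\section{The diagonally dominant case}\label{sec:dominant}

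\subsection{Bounds on error and residual}

In this subsection, $A$ is row dominant and the hypotheses of Theorem~\ref{thm:main} hold. Then $Q\le|L|$ entrywise, so any $\mu\ge0$ with $|L|^T\mu\le\mu$ is admissible.

Let $\Gamma:=(I-|L|)^{-1}$. The entry $\Gamma_{ij}$ is the probability that a walk from $i$ with substochastic transition matrix $|L|$ visits $j$, so $0\le\Gamma_{ij}\le1$. Row $i$ of $\Gamma$ is an admissible weight with $\alpha_i\ge1$. By \eqref{eq:energy} and \eqref{eq:main}, if $x^{(0)}=0$, then
\begin{equation}\label{eq:pointwise}
\E|e^{(m)}_i|^2\le\eta^m\sum_j\Gamma_{ij}\bigl(|x_j|^2-|x_j-b_j|^2\bigr).
\end{equation}

A column-dominant matrix is, after reversal of the ordering, the transpose of a row-dominant one. A system $A^Tx=b$ is solved by \eqref{eq:iteration} with $A^T$ and $B^T$ in place of $A$ and $B$. Define
\[
D_m:=\bigl(I-(1-\eta)BA\bigr)^mA^{-1}=A^{-1}\bigl(I-(1-\eta)AB\bigr)^m .
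\]
From a zero initial guess, the error is $D_mb$ for $Ax=b$ and $D_m^Tb$ for $A^Tx=b$. Finally, if $g$ is a unit vector supported in block $j$, then $v=A^{-1}g$ has $v_j=g_j$, $(Lv)_j=0$, and $v_i=(Lv)_i$ for $i\neq j$. Therefore
\begin{equation}\label{eq:green}
\|A^{-1}g\|_\mu^2=\mu_j .
\end{equation}

\begin{theorem}[Pointwise convergence]\label{thm:pointwise}
Let $A$ be row dominant, let $b$ be fixed, and let $x^{(0)}=0$.
\begin{enumerate}
\item[(i)] For $Ax=b$, with $\bar x:=\Gamma|b|$, every $i$ satisfies $\E|e^{(m)}_i|^2\le2\eta^m\|x\|_\infty\,\bar x_i$.
\item[(ii)] For $A^Tx=b$, with $\bar x:=\Gamma^T|b|$, every $j$ satisfies $\E|e^{(m)}_j|^2\le\beta\eta^m\|x\|_\infty\,\bar x_j$.
\end{enumerate}
If $\beta=1$, $L\ge0$, and $b\ge0$, then $\bar x=x$ in both cases, and the mean-square error in every unknown is at most $2\eta^m\|x\|_\infty^2$.
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:pointwise}, because $|x_j|^2-|x_j-b_j|^2\le2|x_j||b_j|$.

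For (ii), the weight $\mu:=\bar x$ is admissible, and $|x_i|\le\bar x_i$. Let $g$ be a unit vector supported in block $j$. Then $g^Te^{(m)}=b^TD_mg=x^TAD_mg$. Here $AD_mg$ is the $m$th residual for the system with matrix $A$ and right-hand side $g$. By \eqref{eq:residual} and \eqref{eq:green}, it equals $\eta^mg+\zeta$ for a noise $\zeta$ with $\sum_i\bar x_i\,\E|\zeta_i|^2\le(\eta^m-\eta^{2m})\bar x_j$. The blocks of a noise have mean zero and are uncorrelated, so
\[
\E|g^Te^{(m)}|^2\le\eta^{2m}|x_j|^2+\sum_i|x_i|^2\,\E|\zeta_i|^2\le\eta^m\|x\|_\infty\,\bar x_j .
\]
Sum over the $\beta$ coordinate vectors of block $j$. The last assertion holds because $\Gamma=A^{-1}$ when $\beta=1$ and $L\ge0$.
\end{proof}

When a matrix is dominant in both senses, its symmetric part provides a standard measure of error. The corresponding bound needs no condition on signs.

\begin{corollary}[Convergence in the symmetric part]\label{cor:sym}
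Let $\widetilde A$ be a scalar triangular matrix with positive diagonal, weakly diagonally dominant by rows and by columns. Let $H:=\widetilde A+\widetilde A^T$, and apply \eqref{eq:iteration} after dividing each row by its diagonal entry. For any fixed right-hand side and initial guess,
\[
\E\bigl[(e^{(m)})^THe^{(m)}\bigr]\le2\eta^m\,(e^{(0)})^THe^{(0)} .
\]
\end{corollary}

\begin{proof}
The weights $\mu_i:=\widetilde A_{ii}$ are admissible by column dominance, and $v^THv=\|v\|_\mu^2+\sum_i\mu_i|(Av)_i|^2$. Bound the first term by \eqref{eq:main}. By \eqref{eq:residual}, the expectation of the second is at most $\eta^{2m}\sum_i\mu_i|r^{(0)}_i|^2+\eta^m\|e^{(0)}\|_\mu^2$.
\end{proof}

So far, the right-hand side has been independent of the hierarchy. That restriction can be removed at the cost of $O(\log n)$ further cycles.

\begin{corollary}[$\ell^2$-convergence for all right-hand sides]\label{cor:l2}
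Let $A$ be row dominant and $0<\delta<1$. With probability at least $1-\delta$, the error and residual propagation matrices satisfy
\[
\max\bigl\{\|D_mA\|_2,\ \|AD_m\|_2\bigr\}\le2(m+1)\,n^{3/2}\sqrt{\beta/\delta}\;\eta^{m/2}\qquad\text{for all }m\ge1 .
\]
The same bound holds for the transposed iteration.
\end{corollary}

\begin{proof}
Apply \eqref{eq:pointwise} with $b$ a coordinate vector in block $j$. The right side is $\eta^m\Gamma_{ij}\le\eta^m$, so $\E\|D_m\|_F^2\le\beta n^2\eta^m$. By Markov's inequality, $\|D_m\|_F^2$ exceeds $m(m+1)\beta n^2\eta^m/\delta$ with probability at most $\delta/(m(m+1))$. These probabilities sum to $\delta$. Finally, $\|A\|_2\le1+\bigl\||L|\bigr\|_F\le2\sqrt n$. The propagation matrices of the transposed iteration are $(AD_m)^T$ and $(D_mA)^T$.
\end{proof}

\subsection{Evaluating constants}\label{sec:constants}

The method is governed by two numbers. One is $\eta$. The other is the expected number of paths formed per point,
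\[
\chi:=\sum_{\ell\ge1}2^{1-\ell}k_\ell .
\]
Convergence requires $k_\ell$ to grow, while linear complexity requires it to grow more slowly than the grids shrink. There is ample room between these requirements. For the choice
\begin{equation}\label{eq:choice}
k_\ell=2(\ell+1)^2-1=7,\ 17,\ 31,\ \dots,
\end{equation}
the factors in \eqref{eq:eta} are $1-(\ell+1)^{-2}$, and we obtain
\[
\eta=\tfrac12,\qquad\chi=42 .
\]

Formula \eqref{eq:eta} cannot be improved, even by polynomial acceleration with nonrandom coefficients. In particular, the method converges uniformly in the energy seminorms if and only if $\sum_\ell1/k_\ell<\infty$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k_\ell\ge2$ be arbitrary, so that $0<\eta\le1$. For every $m\ge1$ and $0<\delta<1$, there are a scalar triangular M-matrix $A$, dominant by rows and columns, an admissible $\mu$, and a vector $e$ with $\|e\|_\mu=1$, such that
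\[
\E\|f(BA)e\|_\mu^2\ge(1-\delta)\,\eta^m
\]
for every nonrandom real polynomial $f$ of degree at most $m$ with $f(0)=1$.
\end{theorem}

\begin{proof}
Arrange points in layers $t=1,2,\dots$ of $N\ge2$ points each. Let $L_{ij}=1/N$ when $i$ lies in the layer following that of $j$, and let $\mu_i=1/N$. Then $Q=L$. Everything at a point depends only on that point and earlier ones. Hence $X:=BA$ is defined on the infinite sequence of layers, and it restricts to the corresponding operator for the matrix $A_T$ formed by the first $T$ layers.

Let $\var_t(v)$ be the mean squared deviation of the entries of $v$ in layer $t$ from their average. Set
\[
[v]_T^2:=\sum_{t\le T}\E\var_t(v),\qquad[v]:=\lim_{T\to\infty}[v]_T .
\]
For $A_T$, the weight $\mu$ is admissible and $\E\|v\|_\mu^2\ge[v]_T^2$. Put $\kappa:=(1-1/N)\eta\in(0,1)$.

Let $v$ be causal with $[v]<\infty$, and set $u:=Xv$ and $\xi:=A(u-v)$. Within a layer, $u-v$ and $\xi$ differ by a constant, and the entries of the noise $\xi$ are uncorrelated. Therefore
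\begin{equation}\label{eq:layers}
[u-v]_T^2=(1-1/N)\sum_{i\le NT}\mu_i\,\E\xi_i^2 .
\end{equation}
For $A_T$ we have $V_0=[u]_{T-1}^2$, so \eqref{eq:total} gives $[u-v]_T^2\le\kappa[u]_T^2$. It follows that $[u]\le[v]/(1-\sqrt\kappa)<\infty$. By \eqref{eq:levels} and monotone convergence, every $V_\ell$ is finite for the infinite system, and $V_0=[u]^2$.

Because the blocks are scalars, \eqref{eq:loadone} and \eqref{eq:sigma} are equalities. In the infinite system $Q^T\mu=\mu$, so \eqref{eq:load} is an equality on the event $\{h_j\ge\ell\}$, which is the only place it was used. Hence \eqref{eq:levels} and \eqref{eq:total} are equalities, and \eqref{eq:layers} gives $[u-v]^2=\kappa[u]^2$. Set $G:=I-(1-\kappa)X$. Identity \eqref{eq:identity}, with $\kappa$ in place of $\eta$, now yields
\[
[Gv]^2=\kappa[v]^2 .
\]
Also, $\E\,Gv=\kappa\,\E v$, because $\xi$ has mean zero.

Choose $e$ nonrandom and supported on the first layer, with average zero and $\var_1(e)=1$. Then $[e]=1$, and $\|e\|_\mu=1$ for every $A_T$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $[\cdot]^2$. By polarization, for $a\le c$,
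\[
\langle G^ae,G^ce\rangle=\kappa^a\langle e,G^{c-a}e\rangle=\kappa^c .
\]
Any polynomial in the statement can be written as $f(X)=\sum_{a=0}^mg_aG^a$ with $\sum_ag_a=1$. For arbitrary real coefficients,
\[
\Bigl[\sum_{a=0}^mg_aG^ae\Bigr]^2=\sum_{a,c}g_ag_c\,\kappa^{\max(a,c)}
=\kappa^m\Bigl(\sum_{a=0}^mg_a\Bigr)^2+\sum_{c=0}^{m-1}(\kappa^c-\kappa^{c+1})\Bigl(\sum_{a=0}^cg_a\Bigr)^2 .
\]
This form is positive definite on $\mathbb{R}^{m+1}$, and it is at least $\kappa^m$ when $\sum_ag_a=1$. It is the limit of the corresponding forms for $[\cdot]_T$, so for large $T$ those forms are at least $1-\delta/2$ times it. Choose $N$ with $(1-1/N)^m\ge1-\delta/2$, then choose such a $T$, and take $A=A_T$.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{AMG components}

The setup proceeds one level at a time. On level $\ell$, every pair $(i,a)$ with $i\in C_{\ell-1}$ draws its two indices. By \eqref{eq:paths}, this gives it a first leg and at most one pointer to another such pair. Following the pointers lists the legs $\lambda_1,\dots,\lambda_t$ of $\gamma=\gamma^\ell_{ia}$, and produces $\partial\gamma$ and $U_\gamma$. Each leg is a path of level $\ell-1$, or a single step if $\ell=1$, and is never expanded further. By \eqref{eq:concat},
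\begin{equation}\label{eq:restrict}
r_\gamma=r_{\lambda_1}+U_{\lambda_1}r_{\lambda_2}+\dots+U_{\lambda_1}\cdots U_{\lambda_{t-1}}r_{\lambda_t},
\end{equation}
where $r_{(i,j)}=r_i$ for a single step. The coefficients in \eqref{eq:restrict} form one row of the restriction matrix $R_\ell$. This is a Neumann expansion, as in \cite{nair}, but for a matrix with at most one nonzero block per row. It does not branch, and it is summed exactly.

A cycle first applies $R_1,R_2,\dots$ in turn to the residual. It then evaluates \eqref{eq:cycle} for one height at a time, from the greatest height down to zero. Each of these stages is a single sparse matrix-vector product.

\subsection{Complexity and parallelization}

Work is the number of operations, and depth is the length of the longest chain of dependent operations. Arithmetic on a block, the norm of a block, and a uniform random draw are each counted as $O(1)$ operations. The count $\nnz(A)$ includes the diagonal.

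\begin{theorem}[Complexity]\label{thm:cost}
Let $A=I-L$ be block triangular in some ordering, with $n\ge2$, and let $k_\ell$ be given by \eqref{eq:choice}. The setup takes expected work $O(\nnz(A))$. Applying $B$ or $B^T$ takes at most $3\chi n=126n$ block multiply-adds in expectation. For any fixed $c\ge1$, with probability at least $1-43n^{-c}$, the hierarchy has $O(\log n)$ levels, a cycle consists of $O(\log n)$ sparse matrix-vector products, and the setup and each cycle have depth $O(\log^2n)$.
\end{theorem}

\begin{proof}
The expected number of paths formed is $\sum_\ell k_\ell\,\E|C_{\ell-1}|=\chi n$. The number of legs of $\gamma^\ell_{ia}$ is one more than the number of its interior points of height $\ell-1$. By \eqref{eq:law}, this number has the same distribution as for a walk that is independent of the heights and is stopped at its first point of height at least $\ell$. The walk visits distinct points. Each point of height at least $\ell-1$ that it visits stops it with conditional probability at least $1/2$. Thus, a path has more than $t$ legs with probability at most $2^{-t}$, independently of $h_i$.

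The matrices $R_\ell$ therefore have at most $2\chi n$ nonzero blocks in total, in expectation. Equation \eqref{eq:cycle} uses $k_{h_i+1}$ paths at $i$, with two terms each, and $\E k_{h_i+1}=\chi/2$. This gives the count $3\chi n$. Transposing the stages does not change it.

In the setup, the first legs on level one are drawn by prefix sums and binary searches in the rows of $|L|$, at cost $O(\nnz(A))$. The heights are drawn by coin flips. All remaining work is proportional to the number of paths and legs.

Let $t:=\lceil(c+1)\log_2n\rceil$. The probability that some $h_i$ is at least $t$ is at most $n2^{-t}$. The probability that some formed path has more than $t$ legs is at most $\chi n2^{-t}$. These sum to at most $43n^{-c}$. Outside these events, there are at most $t$ levels. On each level, all paths follow their pointers concurrently in $O(t)$ steps, and storage is assigned by prefix sums in depth $O(\log n)$. Each sparse product also has depth $O(\log n)$. No step refers to the triangular ordering.
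\end{proof}

\section{Model problems}\label{sec:models}

Consider the steady transport equation
\[
\Omega\cdot\nabla\varphi+c\,\varphi=q\quad\text{in }\mathcal D,\qquad\varphi=g\quad\text{on the inflow boundary},
\]
with a variable velocity $\Omega$ and $c\ge0$. Take any polytopal mesh, in any dimension. Let $a_{ij}\ge0$ be the integral of the negative part of $\Omega\cdot\mathbf n_i$ over the faces shared by cells $i$ and $j$, where $\mathbf n_i$ is the outward normal of cell $i$. Let $a_{i0}$ be the same integral over the boundary faces of cell $i$. The first-order upwind scheme is
\begin{equation}\label{eq:upwind}
\Bigl(c_i+\sum_{j\ge0}a_{ij}\Bigr)x_i-\sum_{j\ge1}a_{ij}x_j=q_i+a_{i0}g_i .
\end{equation}
Here $c_i$ and $q_i$ are integrals over the cell, and $g_i$ is the flux-weighted average of the inflow data. Dividing each row by its diagonal gives $L\ge0$ with row sums at most one.

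\begin{corollary}[Upwind transport]\label{cor:transport}
Suppose that \eqref{eq:upwind} has a positive diagonal and an acyclic graph, and that $q,g\ge0$. Let $0<\varepsilon\le1/2$. With the choice \eqref{eq:choice} and a zero initial guess, $m=\lceil1+2\log_2(1/\varepsilon)\rceil$ cycles give
\[
\max_i\bigl(\E|x_i-x_i^{(m)}|^2\bigr)^{1/2}\le\varepsilon\|x\|_\infty .
\]
The expected work, including setup, is $O(\nnz(A)\log(1/\varepsilon))$. With high probability, the depth is $O(\log^2n\,\log(1/\varepsilon))$. The constants do not depend on the mesh, the dimension, $\Omega$, or $c$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:pointwise} and~\ref{thm:cost}, with $\eta=1/2$.
\end{proof}

For data of both signs, the same bound holds with $\|\bar x\|_\infty$ in place of $\|x\|_\infty$, and $\bar x$ is bounded by the discrete solution for the data $|q|$ and $|g|$. The conservative form of the equation gives a column-dominant matrix after its columns are scaled, and is covered by Theorem~\ref{thm:pointwise}(ii).

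Two other families fall under the same theorems. A recurrence $z^{t+1}=\Phi_tz^t+f^t$, written as one space-time system, is row dominant if $\|\Phi_t\|_\infty\le1$ for all $t$, and column dominant if $\|\Phi_t\|_1\le1$ for all $t$. This includes explicit linear schemes for advection-diffusion that obey a discrete maximum principle, as well as finite-horizon Markov chains. Also, if a row-dominant matrix has cycles, any prescribed number of Gauss--Seidel sweeps can be stacked into one row-dominant triangular system. This evaluates the sweeps in parallel, although it does not bound how many are needed.

\section{Conclusions}\label{sec:conclusions}

For diagonally dominant triangular matrices, reduction-based AMG can be given linear expected work and polylogarithmic depth, setup included, together with a mean-square convergence factor that is an absolute constant. The ideal operators are sampled rather than truncated, and triangular structure turns the sampling errors into a martingale whose variance is controlled across all levels. The worst-case convergence factor is exactly \eqref{eq:eta}.

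The results are theoretical. No experiments are reported, and the constants in \eqref{eq:choice} were chosen for simplicity rather than speed. Two extensions are not settled here. High-order upwind discretizations are generally not dominant, and then only the weaker conclusion of Remark~\ref{rem:general} applies. For matrices with cycles, a sample can act on an error that it has itself produced, and the argument of Section~\ref{sec:multilevel} no longer holds.

\end{document}
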